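# One Ranking for Every Cost: Bounds on the Size of a Feature Filter and a Dichotomy for Cost Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The features that carry the most information about a class label can be the wrong ones for F-score or cost-sensitive risk. With a fixed number of features no filter can serve all criteria, since the criteria disagree with one another. We ask how many extra features remove the disagreement. For features that are independent given the class, we construct a ranking from the distributions of single features. Its first $O(k\log(1/\varepsilon))$ entries come within $\varepsilon$ of *every* set of $k$ features, and even of every decision tree of depth $k$, simultaneously for all priors and all class-dependent misclassification costs. This holds for any fixed number of classes, it yields a similar guarantee for F-score, and the order $k\log(1/\varepsilon)$ is optimal. In contrast, Infomax needs $\Omega(k/\varepsilon)$ features, whichever concave function defines the entropy. We also determine exactly which cost matrices admit the logarithmic bound: *those in which neighbouring decisions differ in cost on only two classes*. Every other cost matrix requires $k$ times a power of $1/\varepsilon$.

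**Keywords:** feature selection, Infomax, cost-sensitive risk, F-score, balanced error rate, adaptivity gap

## 1. Introduction

A filter selects features before the classifier is designed, and often before the costs of its errors are known. Many filters follow the Infomax principle: they keep the features that share the most information with the class label (Brown et al., 2012). The usual justification is that the inequalities of Fano (1961) and of Hellman and Raviv (1970) confine the Bayes error between two increasing functions of the conditional entropy. Zhao, Edakunni, Pocock and Brown (2013) found the corresponding two-class bounds for balanced error rate (BER), F-score and cost-sensitive risk, and discovered that the justification fails for the last two. They proposed an entropy adapted to a given pair of costs, and left F-score and the multi-class problem open.

Part of the difficulty cannot be removed by changing the entropy. One feature is at least as good as another in all decision problems only when the second can be simulated from the first (Blackwell, 1953). Exact guarantees for an unknown criterion are therefore very restrictive; see also Tsamardinos and Aliferis (2003) and de Heide (2026). Even for error rate and conditionally independent features, the best pair need not consist of the two best single features (Cover, 1974).

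Positive results are mostly about the information itself. Under conditional independence, mutual information is submodular (Krause and Guestrin, 2005). Hence $O(k\log(1/\varepsilon))$ greedy steps collect a $1-\varepsilon$ fraction of the information in the best $k$ features (Nemhauser et al., 1978). Equal information does not imply equal risk, however, and the reduction in risk is not submodular, even in this model (Krause and Guestrin, 2009). Bhargav et al. (2024) treat misclassification penalties through approximate submodularity, under assumptions on the penalty matrix. For the Bayes risk itself, the best general guarantee we know combines submodularity with Pinsker's inequality, used as in Beraha et al. (2019). It says that $O(k/\varepsilon^2)$ greedily chosen features come within $\varepsilon$ of the best $k$.

This leaves a basic question about filters: *how many features must a filter keep so that, whatever criterion is announced later, it does almost as well as $k$ features chosen for that criterion?*

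We show that for conditionally independent features and class-dependent costs the answer is $\Theta(k\log(1/\varepsilon))$, for any fixed number of classes. Equivalently, the regret of the best filter with $t$ features decays exponentially in $t/k$. The worst-case regret of Infomax is at least of order $k/t$, for every entropy. The optimal filter examines one feature at a time, yet it competes even with procedures that choose their $k$ features adaptively for each object. For general cost matrices we prove a dichotomy. Top-$j$ error and position-based ranking losses behave like error rate. A reject option or an ordinal loss on three or more classes makes the answer polynomial in $1/\varepsilon$.

### 1.1 Paper Outline

The logarithmic upper bound is obtained in three steps.

1. We show that $n$ weak features, each of which reduces a two-class risk by $\lambda$, together reduce it by $\Omega(\sqrt n\,\lambda)$, whatever the costs.
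2. We use this to find a block of $O(\log(1/\varepsilon))$ features that can stand in for any one of the remaining features.
3. We exchange the queries of a decision tree for blocks, one at a time, with a total error independent of the depth.

Section 2 fixes the notation and states the main result, Theorem 3. Section 3 carries out the first step, Section 4 defines the ranking, and Section 5 carries out the other two steps. Lower bounds are derived in Section 6. Section 7 discusses F-score, BER and Infomax, and Section 8 concludes. One geometric lemma is proved in Appendix A.

## 2. Background

The classes are $1,\dots,m$, with $m\ge2$. For vectors in $\mathbb R^m$, $w\circ x$ is the coordinatewise product, $\mathbf 1$ is the all-ones vector and $\mathbf 1_y$ is the $y$-th unit vector. We write $t^+=\max\{t,0\}$.

### 2.1 Features, Risks and Decision Trees

A *feature* $i$ is a random variable with finitely many values, whose distribution in class $y$ is $P_i^y$. A *pool* is a finite family of features that are independent given the class. We add to every pool an unlimited supply of constant features. This changes no risk and ensures that we never run out of features. For a finite set $S$ of features, $P_S^y$ is the product distribution and $P_S(z)=(P_S^1(z),\dots,P_S^m(z))$.

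A *cost matrix* $C$ is a finite list of decisions $a$, each with a cost vector $c_a\in[0,1]^m$ whose $y$-th entry is paid when the class is $y$. For $w\in\mathbb R_+^m$ let $r(w)=\min_a\langle c_a,w\rangle$. For a function $f$ on $\mathbb R^m_+$ define

$$(T_Sf)(w)=\sum_z f\big(w\circ P_S(z)\big). \tag{1}$$

Put $R_S=T_Sr$. Then $R_S(\pi)$ is the minimum cost-sensitive risk attainable from $S$ under the prior $\pi$. We call $G_S=r-R_S$ the *gain* of $S$. Three properties will be used throughout.

- $T_S$ is linear and monotone, and it fixes linear functions.
- $T_{S\cup S'}=T_ST_{S'}$ for disjoint $S,S'$. This expresses conditional independence.
- $T_Sf\le f$ if $f$ is concave and positively homogeneous, because such an $f$ is superadditive.

A *decision tree of depth $k$* queries $k$ distinct features, each chosen in view of the earlier answers, and then makes a decision. A fixed set of $k$ features is a special case, and stopping early amounts to querying constant features. For a set $F$ of features define

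$$V_0^Ff=f,\qquad V_j^Ff=\min_{i\in F}\,T_iV_{j-1}^{F\setminus\{i\}}f . \tag{2}$$

Then $V_k^Fr$ is the least risk of a tree of depth $k$ on $F$. We write $R_k^*$ for it when $F$ is the whole pool. Once the values of a finite set $Z$ of features are fixed, any tree becomes a tree on the complement $F$ of $Z$, of no greater depth. Hence

$$R_k^*\ \ge\ T_ZV_k^Fr . \tag{3}$$

**Definition 1** *The filter size $t_C(k,\varepsilon)$ is the least $t$ such that every pool contains a set $S$ of at most $t$ features with $R_S(\pi)\le R_k^*(\pi)+\varepsilon$ for all priors $\pi$.*

### 2.2 Divergences Between Two Classes

For an ordered pair $p=(y,y')$ of distinct classes and $u\ge0$, let

$$A_S^p(u)=\sum_z\big(P_S^y(z)-\exp(u)P_S^{y'}(z)\big)^+,\qquad d_i^p=1-\sum_z\sqrt{P_i^y(z)P_i^{y'}(z)} .$$

Up to normalization, $A_S^p(u)$ is the statistical information of DeGroot (1962): the reduction of a two-class risk when the weighted prior log-odds against $y$ equal $u$. It is continuous and non-increasing in $u$, and non-decreasing in $S$. Its value at $u=0$ is the total variation distance. The quantity $d_i^p$ is the squared Hellinger distance. With $\varphi_p(w)=\sqrt{w_yw_{y'}}$ we have

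$$T_S\varphi_p=\varphi_p\prod_{i\in S}(1-d_i^p). \tag{4}$$

We also need

$$A_i^p(0)\le\sqrt{2d_i^p},\qquad A_i^p(u)\le 10\,d_i^p/u\quad(0<u\le1). \tag{5}$$

The first inequality is standard. For the second, note that if two numbers satisfy $P>\exp(u)Q\ge 0$, then $(\sqrt P+\sqrt Q)/(\sqrt P-\sqrt Q)\le1+4/u$. Hence $P-Q\le(5/u)(\sqrt P-\sqrt Q)^2$, and we sum over $z$.

### 2.3 The Width of a Cost Matrix

Let $\Pi=\operatorname{conv}\{c_a\}+\mathbb R_+^m$. We discard duplicate decisions and those that are not vertices of $\Pi$; this does not change $r$. Two decisions are *neighbours* if they span an edge of $\Pi$. Equivalently, there is a strictly positive $w^\circ$ at which these two decisions, and no others, are optimal. The difference of their cost vectors is orthogonal to $w^\circ$, so it has at least one positive and one negative entry.

**Definition 2** *The width of $C$ is the largest number of nonzero entries of $c_a-c_b$ over neighbours $a,b$. It is $0$ if there are no neighbours.*

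At width $0$ one decision is always optimal and no feature is needed. Width $1$ cannot occur. Polyhedra whose edge directions have at most two nonzero entries were studied by Fujishige et al. (2004), who call them *polybasic*.

Every two-class cost matrix has width at most two. For any $m$, so do the 0–1 loss, the top-$j$ error, and any loss that depends only on the position of the true class in a predicted ranking. Indeed, their cost vectors are the permutations of one vector, and each edge of the resulting polytope exchanges two coordinates. Multiplying the costs of each class by a positive weight preserves the width. On the other hand, the ordinal loss $|a-y|/(m-1)$ has width $m$. So does the 0–1 loss with a reject option of cost in $(0,1-1/m)$.

We can now state the main result.

**Theorem 3 (dichotomy for the filter size)** *Let $C$ have width $s\ge2$. For all $k\ge1$ and $0<\varepsilon\le\varepsilon_0(C)$,*

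$$t_C(k,\varepsilon)=\Theta\big(k\log(1/\varepsilon)\big)\qquad\text{if } s=2,$$

$$\Omega\big(k\,\varepsilon^{-(s-2)/(2s)}\big)\le t_C(k,\varepsilon)\le O\big(k\,\varepsilon^{-2}\big)\qquad\text{if } s\ge3,$$

*with constants depending only on $C$. The upper bounds are attained by initial segments of a ranking that depends on the pool and on $\varepsilon$, but not on $C$, $k$ or the prior. The lower bounds remain valid if the competitor is restricted to fixed sets of $k$ features.*

The upper bounds are Theorems 6 and 11, and the lower bounds are Theorem 13. None of them depends on the size of the pool or on the number of values of a feature.

## 3. Combining Weak Features at an Arbitrary Cost Ratio

Kontorovich (2024, Theorem 1) proved that two product distributions whose marginals have total variation distances $\delta_1,\dots,\delta_n$ are at total variation distance at least

$$0.1798\,\min\Big\{1,\big(\textstyle\sum_j\delta_j^2\big)^{1/2}\Big\}. \tag{6}$$

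This concerns $u=0$. We need a bound of the same kind that is uniform in $u$. The new difficulty is that $A_j^p(u)$ may be a tiny difference of two much larger probabilities, so an error proportional to those probabilities would destroy it.

**Lemma 4** *Let $B$ be a set of $n$ features with $A_j^p(0)\le n^{-1/2}$ for all $j\in B$. Then for every $u\ge0$,*

$$A_B^p(u)\ \ge\ \frac1{240\sqrt n}\sum_{j\in B}A_j^p(u).$$

**Proof** Write $P,Q$ for the two class distributions, $\gamma=\exp(u)$, $A=A_B^p(u)$ and $A_j=A_j^p(u)$. Every randomized test $\chi$ with values in $[0,1]$ satisfies $\mathbb E_P\chi-\gamma\mathbb E_Q\chi\le A$.

For each feature $j$ choose an event whose probabilities $p_j,q_j$ under $P,Q$ satisfy $p_j-\gamma q_j=A_j$. Let $N$ count the events that occur. Put $\nu=\sum q_j$ and $\Delta=\sum(p_j-q_j)$. Then $p_j\ge q_j$, $\Delta\le\sqrt n$, and

$$0\le\textstyle\sum_j A_j=\Delta-(\gamma-1)\nu. \tag{7}$$

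*Case 1: $\nu\ge14\sqrt n$.* Let $\chi$ rise linearly from $0$ to $1$ on the interval $I=[\nu-1-\sqrt n,\ \nu+\Delta+1+\sqrt n]$ and be constant on either side. The length of $I$ is at most $5\sqrt n$. Changing one coordinate at a time from $Q$ to $P$ gives

$$\mathbb E_P\chi(N)-\mathbb E_Q\chi(N)=\sum_j(p_j-q_j)\,\mathbb E\big[\chi(N_j+1)-\chi(N_j)\big].$$

Here $N_j$ is a sum of independent Bernoulli variables with means $p_l$ for $l<j$ and $q_l$ for $l>j$. Its mean lies in $[\nu-1,\nu+\Delta]$ and its variance is at most $n/4$. By Chebyshev's inequality, both $N_j$ and $N_j+1$ lie in $I$ with probability at least $3/4$. The right side is therefore at least $\Delta/(7\sqrt n)$. By (7), $\gamma-1\le\Delta/(14\sqrt n)$. Hence $A\ge\Delta/(14\sqrt n)\ge\sum A_j/(14\sqrt n)$.

*Case 2: $\nu<14\sqrt n$.* Now $\sum p_j\le15\sqrt n$. Retain each event independently with probability $1/(60\sqrt n)$. This multiplies $p_j,q_j,A_j$ by that factor, and we keep the same names for the new quantities. It then suffices to prove $A\ge\frac14\sum A_j$ when $\sum p_j\le\frac14$.

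Discard the events with $p_j=0$, and order the rest so that $\theta_j=1-q_j/p_j$ is non-decreasing. For $J\subseteq\{1,\dots,j-1\}$ put $\bar p_J=\prod_{l\in J}(1-p_l)$ and $\bar q_J=\prod_{l\in J}(1-q_l)$. Then

$$\bar q_J\ge\tfrac34,\qquad 0\le\bar q_J-\bar p_J\le\sum_{l<j}p_l\theta_l\le\theta_j\sum_{l<j}p_l\le\tfrac14\theta_j .$$

Let $W=\sum_j\sum_{l<j}p_lp_j\theta_j$. Decompose $\{N\ge1\}$ by the first event $j$ that occurs. With $J=\{1,\dots,j-1\}$,

$$A\ge\sum_j(p_j\bar p_J-\gamma q_j\bar q_J)=\sum_j\big(A_j\bar q_J-p_j(\bar q_J-\bar p_J)\big)\ge\tfrac34\sum_jA_j-W.$$

Next decompose $\{N\ge2\}$ by the first two events $l<j$ that occur. With $J=\{1,\dots,j-1\}\setminus\{l\}$, and using $\gamma q_l\le p_l$,

$$A\ge\sum_{l<j}(p_lp_j\bar p_J-\gamma q_lq_j\bar q_J)\ge\sum_{l<j}p_lp_j\big(\theta_j\bar q_J-(\bar q_J-\bar p_J)\big)\ge\tfrac12W.$$

The first inequality plus twice the second gives $3A\ge\frac34\sum A_j$. ■

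## 4. A Ranking That Does Not Depend on the Costs

Fix a resolution $\sigma\in(0,\frac12]$ and put $L=\lceil\log_2(10/\sigma^2)\rceil+1$. Besides $d_i^p$, we use two scores read from the curve $A_i^p$:

- the *area*, $\int_0^\sigma A_i^p(u)\,du$;
- the *reach at level* $\lambda>0$, namely $\sup\{u\ge0:A_i^p(u)\ge\lambda\}$, with $\sup\varnothing=-\infty$.

The reach is the most extreme cost ratio, on a logarithmic scale, at which the feature is still worth $\lambda$. Thus $A_i^p(u)\ge\lambda$ exactly when the reach is at least $u$.

The scores take turns in choosing features. Round-robin selection over classes was proposed as a heuristic by Forman (2004), and repeatedly peeling off extremal elements is familiar from robust coresets (Agarwal et al., 2008).

**Scheme 5 (the ranking)** Proceed in rounds $\tau=1,2,\dots$. Let $D_\tau^p$ be the largest $d_i^p$ among the features unranked at the start of round $\tau$. For each ordered pair $p$ in turn, append the following to the ranking, always choosing among the features that are still unranked:

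1. the $L$ features with the largest $d_i^p$;
2. one feature with the largest area;
3. for each integer power of two $\lambda\in[\sigma D_\tau^p,\ 10D_\tau^p/\sigma]$, one feature with the largest reach at level $\lambda$.

Let $S_\tau$ be the set ranked in the first $\tau$ rounds. Step 3 involves at most $L$ levels, so $|S_\tau|\le3m^2L\tau$. By Step 1, $S_\tau$ contains $\tau L$ features with $d_i^p\ge D^p_{\tau+1}$. Equation (4) then gives

$$T_{S_\tau}\varphi_p\le\exp(-\tau LD_{\tau+1}^p)\,\varphi_p . \tag{8}$$

So if some remaining feature separates two classes well, the ranked features have already separated them. This alone gives a polynomial bound.

**Theorem 6 (upper bound for all cost matrices)** *For every $C$, every $k,\tau\ge1$ and every prior $\pi$,*

$$R_{S_\tau}(\pi)\le R_k^*(\pi)+m\sqrt{k/(\tau L)} .$$

**Proof** Let $F$ be the complement of $S_\tau$, let $D^p=D_{\tau+1}^p$, and take a tree of depth $k$ on $F$. By induction on the depth, its leaf distributions in the two classes of $p$ have Bhattacharyya coefficient at least $(1-D^p)^k$. Their total variation distance is thus at most $\sqrt{2kD^p}$.

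Given $w$, let $y^*$ maximize $w_y$. If the leaf were drawn from its distribution in class $y^*$ regardless of the true class, the risk would be at least $r(w)$. Since costs lie in $[0,1]$ and $w_y\le\sqrt{w_yw_{y^*}}$, it follows that

$$V_k^Fr\ge r-\sum_p\sqrt{2kD^p}\,\varphi_p .$$

Apply $T_{S_\tau}$ and use (3) and (8). The claim follows from $\sqrt{2x}\exp(-x)\le1$ and $\sum_p\varphi_p(\pi)\le m$. ■

Taking $\sigma=\varepsilon^2$ and $\tau=\lceil m^2k/(L\varepsilon^2)\rceil$ gives the bound $O(k\varepsilon^{-2})$ in Theorem 3.

## 5. The Logarithmic Bound for Cost Matrices of Width Two

In this section $C$ has width two. All constants depend only on $C$.

### 5.1 Reducing the Gain to Pairs of Classes

Let $\mathcal E$ be the set of ordered pairs $e=(a,b)$ of neighbours. For each of them,

$$c_a-c_b=\alpha_e\mathbf 1_y-\beta_e\mathbf 1_{y'}$$

for some $\alpha_e,\beta_e\in(0,1]$ and some pair of classes $p(e)=(y,y')$. Let $\mathcal W_a$ be the set of strictly positive $w$ at which $a$ is optimal. For strictly positive $w$ define

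$$u_e(w)=\log\frac{\beta_ew_{y'}}{\alpha_ew_y},\qquad G_S^e(w)=\begin{cases}\alpha_ew_y\,A_S^{p(e)}(u_e(w))&\text{if }w\in\mathcal W_a,\\0&\text{otherwise.}\end{cases}$$

On $\mathcal W_a$ we have $u_e\ge0$, and therefore

$$\alpha_ew_y\le\varphi_{p(e)}(w). \tag{9}$$

**Lemma 7** *The set $\mathcal W_a$ is determined by the inequalities $u_e\ge0$ for the pairs $e\in\mathcal E$ starting at $a$. There is a constant $\Lambda\ge1$ such that, for all $S$ and all strictly positive $w$,*

$$\max_{e\in\mathcal E}G_S^e(w)\le G_S(w)\le\Lambda\sum_{e\in\mathcal E}G_S^e(w).$$

**Proof** A polyhedron lies in the cone generated by its edges at any vertex. The unbounded edges of $\Pi$ have non-negative directions. So every difference $c_{a'}-c_a$ is a non-negative vector plus a non-negative combination of the vectors $c_b-c_a$, where $b$ runs over the neighbours of $a$. Fix these finitely many representations, and let $\Lambda\ge1$ bound their coefficients. For all $x\in\mathbb R_+^m$ we obtain

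$$\max_b\langle c_a-c_b,x\rangle^+\le\langle c_a,x\rangle-r(x)\le\Lambda\sum_b\langle c_a-c_b,x\rangle^+ .$$

This proves the first assertion. For $w\in\mathcal W_a$, put $x=w\circ P_S(z)$ and sum over $z$. The middle term becomes $G_S(w)$, and the term belonging to $b$ becomes $G_S^{(a,b)}(w)$. ■

### 5.2 Replacing One Feature by a Block

Step 3 of the scheme controls the curves $A_i^p$ only for $u\ge\sigma$. On $[0,\sigma]$ we control only their integrals. This becomes sufficient after a slight smoothing of the risk, in the spirit of Lindeberg's replacement method.

Let $\xi_1,\dots,\xi_m$ be independent, each with density $\frac12\exp(-|\xi|)$, and put

$$(Mf)(w)=\mathbb E\,f\big(w_1\exp(\sigma\xi_1),\dots,w_m\exp(\sigma\xi_m)\big),\qquad \tilde r=Mr.$$

The operator $M$ commutes with every $T_S$. The function $\tilde r$ is continuous, concave and positively homogeneous. Since $\mathbb E|\exp(\sigma\xi_1)-1|=\sigma/(1-\sigma^2)$ and $\mathbb E\exp(\sigma\xi_1/2)=(1-\sigma^2/4)^{-1}$, we have

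$$|\tilde r(w)-r(w)|\le2\sigma\langle\mathbf 1,w\rangle,\qquad M\varphi_p\le2\varphi_p . \tag{10}$$

Fix $e=(a,b)$ with $p(e)=(y,y')$, and let $g\ge0$ be continuous on $[0,\sigma]$. Define $\Phi_g(w)=w_y\,g(u_e(w))$ if $w\in\mathcal W_a$ and $u_e(w)\le\sigma$, and $\Phi_g(w)=0$ otherwise. The next lemma is proved in Appendix A.

**Lemma 8** *There are constants $K_0\ge1$ and $\sigma_0\in(0,\frac12]$ with the following property. For all $\sigma\le\sigma_0$ and $e\in\mathcal E$, if $\int_0^\sigma g\le\int_0^\sigma\hat g$, then $M\Phi_g\le K_0\,M\Phi_{\hat g}$ at every strictly positive $w$.*

Assume $\sigma\le\sigma_0$ from now on, and set

$$n=\big\lceil(480\,K_0\Lambda|\mathcal E|)^2\big\rceil .$$

Let $Z=S_{nk}$. Divide the next $nk$ rounds into *blocks* $B_1,\dots,B_k$, each consisting of the features ranked in $n$ consecutive rounds. Write $D^p=D_{nk+1}^p$, and define

$$\delta_p=\begin{cases}2\sigma D^p&\text{if }D^p\le1/(2n),\\1&\text{otherwise,}\end{cases}\qquad\psi=2\Lambda\sum_{e\in\mathcal E}\delta_{p(e)}\varphi_{p(e)} .$$

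We say that a set $B$ *covers* a feature $i$ if $T_B\tilde r\le T_i\tilde r+\psi$ on all of $\mathbb R_+^m$.

**Lemma 9** *Each block $B$ covers every feature $i$ that is still unranked at the end of $B$.*

**Proof** We claim that for each $e\in\mathcal E$, with $p=p(e)$,

$$MG_i^e\le\frac{480K_0}{\sqrt n}MG_B^e+\delta_pM\varphi_p \tag{11}$$

at strictly positive $w$. If $D^p>1/(2n)$, this holds because $G_i^e\le\varphi_p$ by (9). So assume $D^p\le1/(2n)$. By (5), every feature $j$ of $B$ has $A_j^p(0)\le n^{-1/2}$. Lemma 4 therefore applies to any $n$ features of $B$.

First let $u\ge\sigma$, and suppose that $A_i^p(u)>2\sigma D^p$. Let $\lambda$ be the power of two with $\lambda\le A_i^p(u)<2\lambda$. In every round $\tau$ of $B$ we have $d_i^p\le D_\tau^p\le D^p$, so (5) gives

$$\sigma D_\tau^p\le\lambda\le A_i^p(\sigma)\le10D_\tau^p/\sigma .$$

Thus the level $\lambda$ is used in each of the $n$ rounds. Since $i$ was available each time, the $n$ features chosen at this level all satisfy $A_j^p(u)\ge\lambda$. Lemma 4 gives $A_B^p(u)\ge\sqrt n\,\lambda/240$. Whether or not $A_i^p(u)>2\sigma D^p$, we conclude that

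$$A_i^p(u)\le\frac{480}{\sqrt n}A_B^p(u)+\delta_p\qquad(u\ge\sigma). \tag{12}$$

Next, the $n$ features of $B$ chosen for $p$ in Step 2 each have area at least that of $i$. Applying Lemma 4 to them and integrating,

$$\int_0^\sigma A_i^p(u)\,du\le\frac{240}{\sqrt n}\int_0^\sigma A_B^p(u)\,du . \tag{13}$$

Split $G_i^e$ and $G_B^e$ according to whether $u_e>\sigma$ or $u_e\le\sigma$. On the first part use (12) and (9). On the second use (13) and Lemma 8. This proves (11).

Summing (11) over $e$, and using Lemma 7, (10) and the choice of $n$, we get $MG_i\le MG_B+\psi$. Since $MG_S=\tilde r-T_S\tilde r$, this is the required inequality at strictly positive $w$. It extends to $\mathbb R_+^m$ by continuity. ■

### 5.3 Replacing a Decision Tree by a Fixed Set

A tree may query a feature of a block that has already been used to answer an earlier query. Reusing that feature would break independence. We avoid this by spending the blocks in reverse order, so that each spent block is covered by those that remain.

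**Lemma 10** *Let $U\subseteq F$ be sets of features, with $U$ finite. Suppose that $U$ contains disjoint sets $B'_1,\dots,B'_j$ such that each $B'_l$ covers every feature of $F\setminus U$ and of $B'_{l+1}\cup\dots\cup B'_j$. Then*

$$T_U\tilde r\le V_j^F\tilde r+j\psi .$$

**Proof** We use induction on $j$. For $j=0$ the claim is $T_U\tilde r\le\tilde r$. For $j\ge1$, by (2) it suffices to show that for every $i\in F$,

$$T_U\tilde r\le T_iV_{j-1}^{F\setminus\{i\}}\tilde r+j\psi .$$

Note that $T_S\psi\le\psi$ for all $S$.

If $i\in U$, delete from the list the set containing $i$, or any set if none contains it. The induction hypothesis applies to $U\setminus\{i\}\subseteq F\setminus\{i\}$ with the remaining $j-1$ sets. Applying $T_i$ to its conclusion gives the claim.

If $i\notin U$, put $U'=U\setminus B'_j$. The induction hypothesis applies to $U'\subseteq F\setminus\{i\}$ with $B'_1,\dots,B'_{j-1}$, because these sets cover the features of $B'_j$. Since $B'_j$ covers $i$,

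$$T_U\tilde r=T_{U'}T_{B'_j}\tilde r\le T_iT_{U'}\tilde r+\psi\le T_iV_{j-1}^{F\setminus\{i\}}\tilde r+j\psi .\qquad■$$

The error $k\psi$ appears to grow with the depth. The features in $Z$ cancel this growth.

**Theorem 11 (upper bound for width two)** *For $\sigma\le\sigma_0$, every $k\ge1$ and every prior $\pi$,*

$$R_{S_{2nk}}(\pi)\le R_k^*(\pi)+(4+\Lambda|\mathcal E|)\,\sigma,\qquad|S_{2nk}|\le6m^2nkL .$$

**Proof** Let $F$ be the complement of $Z$ and let $U=B_1\cup\dots\cup B_k$. Lemmas 9 and 10 give $T_U\tilde r\le V_k^F\tilde r+k\psi$. Both $T_U$ and $V_k^F$ are monotone and commute with the addition of a linear function. So (10) gives

$$T_Ur\le V_k^Fr+4\sigma\langle\mathbf 1,\cdot\rangle+k\psi .$$

Applying $T_Z$ and using (3),

$$R_{S_{2nk}}(\pi)\le R_k^*(\pi)+4\sigma+k\,(T_Z\psi)(\pi).$$

In view of (8) and $\varphi_p(\pi)\le\frac12$, it remains to check that $k\delta_p\exp(-nkLD^p)\le\sigma$ for every $p$.

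- If $D^p\le1/(2n)$, the left side is at most $2\sigma\,kD^p\exp(-kD^p)\le\sigma$.
- Otherwise it is at most $k\exp(-kL/2)\le\exp(-L/2)\le\sigma$, by the choice of $L$. ■

With $\sigma=\varepsilon^2$ we have $L=O(\log(1/\varepsilon))$, and the error is at most $\varepsilon$ once $\varepsilon\le\varepsilon_0(C)$. This is the logarithmic upper bound in Theorem 3.

## 6. Lower Bounds on the Filter Size

The hard pools consist of $N$ groups of $k$ features, each group being needed at a different prior. The features are rarely informative, so different groups almost never interact.

**Lemma 12** *Let $E_1,\dots,E_N$ be features, let $w_1,\dots,w_N$ be positive vectors with coordinate sums at most $1$, and let $q_l>0$ satisfy $\sum q_l\le1$. Suppose that for every $j$,*

$$g_j:=q_jG_{E_j}(w_j)\ge g>0,\qquad\sum_{l\ne j}q_lG_{E_l}(w_j)\le g_j/5 .$$

*Put $\omega_j=g/(Ng_j)$, so that $\sum\omega_j\le1$. Then for every $k$ there is a pool made of sets $J_1,\dots,J_N$ of size $k$, in which every $S$ with $|S|\le Nk/2$ satisfies*

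$$\sum_j\omega_j\big(R_S(w_j)-R_{J_j}(w_j)\big)>g^2/50 . \tag{14}$$

**Proof** Put $\lambda=0.15g$. Each feature in $J_l$ *fires* with probability $\lambda q_l/k$, independently of the class and of the other features. If it fires, it reports a conditionally independent copy of $E_l$. Otherwise it reports a blank.

The gain of a set is the average, over firing patterns, of the gain of the reported copies. All gains at $w_j$ lie in $[0,1]$. Two or more features fire with probability at most $\lambda^2/2$, and some feature of $J_j$ fires with probability at least $\lambda q_j-\lambda^2/2$. Hence

$$G_S(w_j)\le\lambda g_j\Big(\frac{|S\cap J_j|}k+\frac15\Big)+\frac{\lambda^2}2,\qquad G_{J_j}(w_j)\ge\lambda g_j-\frac{\lambda^2}2 .$$

The left side of (14) is therefore at least $\lambda g(\frac45-\frac12)-\lambda^2=0.0225g^2$. ■

We now construct the $E_l$ near one decision boundary. Take neighbours $a,b$ such that $v=c_a-c_b$ has $s$ nonzero entries, where $s$ is the width. Take a strictly positive $w^\circ$ with coordinate sum $\frac12$ at which only $a$ and $b$ are optimal. Near $w^\circ$ no other decision is optimal.

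For $x$ near $\mathbf 1$, let $E(x)$ be the binary feature whose two likelihood vectors are $x/2$ and $(2\cdot\mathbf 1-x)/2$. If $w$ is near $w^\circ$ and $f=v\circ w$ satisfies $\langle f,\mathbf 1\rangle\le0$, then

$$G_{E(x)}(w)=\tfrac12\langle f,x\rangle^++\tfrac12\langle f,2\cdot\mathbf 1-x\rangle^+ . \tag{15}$$

Below, $\rho>0$ is a constant, independent of $N$, that is small enough for (15) to apply.

*A chain of thresholds, for $s\ge2$.* Let $\chi$ be the indicator vector of $\{y:v_y>0\}$ and let $\mu=\langle v\circ w^\circ,\chi\rangle>0$. Set

$$E_l=E\Big(\mathbf 1+\frac{\rho l}N\chi\Big),\qquad w_j=w^\circ\circ\Big(\mathbf 1+\frac{\rho(j-1)}N(\mathbf 1-\chi)\Big),\qquad q_l=16^{-l}.$$

Since $\langle v,w^\circ\rangle=0$, Equation (15) gives $G_{E_l}(w_j)=\frac{\mu\rho}{2N}(l-j+1)^+$. Also $\sum_{h\ge1}(h+1)16^{-h}=31/225<1/5$. So Lemma 12 applies with

$$g=\frac{\mu\rho}{2N}\,16^{-N}. \tag{16}$$

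*Points on a paraboloid, for $s\ge3$.* Put $f^\circ=v\circ w^\circ$, so that $\langle f^\circ,\mathbf 1\rangle=0$. The vectors supported on the support of $v$ form a space of dimension $s$. Choose a basis $f^*,f^\circ,f^1,\dots,f^{s-2}$ of it with $\langle f^*,\mathbf 1\rangle=1$ and $\langle f^h,\mathbf 1\rangle=0$ for all $h$. Then choose vectors $x^\circ,x^1,\dots,x^{s-2}$ such that $\mathbf 1,x^\circ,x^1,\dots,x^{s-2}$ is biorthogonal to this basis. For $0<\delta\le\rho$ and $t\in\mathbb R^{s-2}$ with Euclidean norm $|t|\le\rho$, set

$$f(t)=f^\circ+2\sum_ht_hf^h-(|t|^2+\rho^2)f^*,$$

$$x(t)=\mathbf 1+(\rho^2+\delta^2-|t|^2)\,x^\circ+\sum_ht_hx^h .$$

Direct computation gives $\langle f(t),\mathbf 1\rangle<0$ and

$$\langle f(t),x(t')\rangle=\delta^2-|t-t'|^2,$$

$$\langle f(t),2\cdot\mathbf 1-x(t')\rangle=|t-t'|^2-2|t|^2-2\rho^2-\delta^2<0 .$$

Choose $N$ points $t^{(1)},\dots,t^{(N)}$ in the ball, at mutual distances at least $\delta$, where $\delta=\Theta(N^{-1/(s-2)})$. Let $E_l=E(x(t^{(l)}))$ and $q_l=1/N$. Define $w_j$ by $v\circ w_j=f(t^{(j)})$ on the support of $v$, and let it agree with $w^\circ$ elsewhere. By (15), $G_{E_l}(w_j)$ equals $\delta^2/2$ if $l=j$, and $0$ otherwise. So Lemma 12 applies with

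$$g=\frac{\delta^2}{2N}=\Theta\big(N^{-s/(s-2)}\big). \tag{17}$$

The contrast between (16) and (17) explains the dichotomy. In the chain, a feature that crosses a distant threshold also crosses the nearer ones, so its firing rate must be exponentially smaller. A boundary involving three classes can tilt as the prior changes, and this lets it single out any one feature.

**Theorem 13 (lower bounds)** *Let $C$ have width $s\ge2$. Put $\ell(\varepsilon)=\log(1/\varepsilon)$ if $s=2$, and $\ell(\varepsilon)=\varepsilon^{-(s-2)/(2s)}$ if $s\ge3$.*

*(a) There is $c>0$ such that for all small $\varepsilon$ and all $k\ge1$, some pool of three-valued features has the following property. Every $S$ with $|S|\le ck\ell(\varepsilon)$ satisfies $R_S(\pi)>R_J(\pi)+\varepsilon$ for some prior $\pi$ and some set $J$ of $k$ features.*

*(b) Fix a strictly positive prior $\pi$. There is $c>0$ such that for all small $\varepsilon$ and all $k\ge2$, some pool has $R_S(\pi)>R_k^*(\pi)+\varepsilon$ whenever $|S|\le ck\ell(\varepsilon)$.*

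**Proof** (a) By (16) or (17) we can take $N=\Omega(\ell(\varepsilon))$ with $g^2/50\ge\varepsilon$. Since $\sum\omega_j\le1$, one of the differences in (14) exceeds $\varepsilon$. Rescaling that $w_j$ to a probability vector does not decrease it.

(b) Let $\kappa=\min_y\pi_y$ and take $N=\Omega(\ell(\varepsilon))$ with $\kappa g^2/50\ge\varepsilon$. Use Lemma 12 with $k-1$ in place of $k$, and add one *selector* feature. In class $y$ the selector reports $j$ with probability $\kappa\omega_j(w_j)_y/\pi_y$. These probabilities sum to at most one, and with the remaining probability it reveals the class.

A tree of depth $k$ can query the selector and, on seeing $j$, query $J_j$. Consider a fixed set consisting of the selector and at most $N(k-1)/2$ other features. Its risk exceeds that of this tree by $\kappa$ times the left side of (14). Omitting the selector cannot help. ■

This completes the proof of Theorem 3. Part (b) shows that the same dichotomy governs the gap between fixed and adaptive selection, even when both the costs and the prior are known.

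The logarithmic bound does need an assumption on the dependence between features.

**Example 1** Let $\eta$ be uniform on $[0,1]$, and let the class be positive with probability $\eta$. For $j=1,\dots,N$ put $\theta_j=j/(N+1)$. Represent the indicator of $\{\eta>\theta_j\}$ as the parity of $k$ binary features, of which $k-1$ are fresh fair coins. A set of fewer than $Nk$ features misses a feature of some group $j$, so it is no better than knowing all the other indicators. Let a false positive cost $\theta_j$ and a false negative cost $1-\theta_j$. The set then loses at least $1/(2(N+1)^2)$ against group $j$. Hence dependent features can require $\Omega(k/\sqrt\varepsilon)$ selections, already for two classes.

## 7. Implications for F-Score, BER and Infomax

We now return to the criteria of Zhao et al. (2013).

### 7.1 One Set of Features for All Four Criteria

**Corollary 14** *Let $S$ be the set of $O_m(k\log(1/\varepsilon))$ features given by Theorem 11 for the 0–1 loss and accuracy $\varepsilon$. Take any prior and any decision tree of depth $k$.*

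*(a) The minimum error rate, the minimum BER and the minimum cost-sensitive risk attainable from $S$ each exceed the corresponding value of the tree by at most $\varepsilon$. Here misclassifying class $y$ may have any cost $b_y\in[0,1]$.*

*(b) If $m=2$ and the positive class has probability $\pi_+>0$, the maximum F-score attainable from $S$ is at least that of the tree minus $2\varepsilon/\pi_+$.*

**Proof** The three criteria in (a) are the 0–1 risk at $w=\pi$, $w=\mathbf 1/m$ and $w=b\circ\pi$. Each of these vectors has coordinate sum at most one, so (a) follows by homogeneity.

For (b), let TP, FP and FN be the probabilities of a true positive, a false positive and a false negative. The F-score is $2\,\mathrm{TP}/(\pi_++\mathrm{TP}+\mathrm{FP})$. Let that of the tree be $2\theta$. Every classifier satisfies

$$\mathrm{TP}-\theta(\pi_++\mathrm{TP}+\mathrm{FP})=(1-2\theta)\pi_+-\big[(1-\theta)\mathrm{FN}+\theta\,\mathrm{FP}\big].$$

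This is the linearization behind the optimal threshold of Zhao et al. (2013, Section 6). The left side vanishes for the tree, and the bracket is a cost-sensitive risk. By (a), some classifier on $S$ makes the left side at least $-\varepsilon$. Now divide by $(\pi_++\mathrm{TP}+\mathrm{FP})/2\ge\pi_+/2$. ■

Thus $O(k\log(1/(\varepsilon\pi_+)))$ features bring the F-score within $\varepsilon$ of that of the best $k$. Class imbalance, which drives the failure of the entropy bounds for F-score, costs only a logarithm here.

### 7.2 No Entropy Makes Infomax Optimal

Let $m=2$, and write $\pi$ for the prior probability of class 1 and $\eta_S$ for its posterior given $S$. Following Zhao et al. (2013, Definition 2), a concave $h:[0,1]\to\mathbb R$ with $h(0)=h(1)=0$ defines the conditional entropy $H_h(S)=\mathbb E\,h(\eta_S)$.

**Theorem 15 (lower bound for Infomax)** *Let $h$ be any such function that is not identically zero, and let $t\ge k\ge1$. There are a prior $\pi\in[\frac14,\frac34]$ and a pool on which single-feature ranking, forward selection and exhaustive search by $H_h$ all return the same $t$ features. The minimum BER of these features exceeds that of some $k$ features by at least $k/(57600\,t)$.*

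**Proof** Scale $h$ so that $\sup h=1$. The function $h(\eta)+16(\eta-\frac12)^2$ is at most $1$ at $\frac12$ and exceeds $1$ outside $[\frac14,\frac34]$. It therefore has a global minimizer $\pi$ in that interval, which we take as the prior. Concavity gives $h(\pi)\ge\frac14$. Since $\mathbb E\eta_S=\pi$, minimality gives

$$H_h(S)\ge h(\pi)-16\operatorname{Var}\eta_S\ge h(\pi)\,(1-64\operatorname{Var}\eta_S).$$

Put $b=\sqrt k/(2400t)$ and $q=200b^2$, so that $kq\le1$. The pool has $t$ *erasure* features, each revealing the class with probability $q$ and otherwise reporting a blank. It also has $k$ *noisy* features, each reporting the true class with probability $(1+b)/2$ and the other class otherwise.

For a set $S$ of $j\ge1$ noisy features,

$$\operatorname{Var}\eta_S=\pi^2(1-\pi)^2\sum_z\frac{(P_S^1-P_S^2)^2}{\pi P_S^1+(1-\pi)P_S^2}\le\frac12\sum_z\Big(\sqrt{P_S^1}-\sqrt{P_S^2}\Big)^2=1-(1-b^2)^{j/2}\le jb^2 .$$

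Also $(1-q)^j\le1-jq/2<1-64jb^2$. Hence $H_h(S)>(1-q)^jh(\pi)$.

Adding an erasure feature to any set multiplies $H_h$ by exactly $1-q$. So at every size up to $t$, the sets minimizing $H_h$ are exactly those made of erasure features. All three procedures therefore return the $t$ erasure features.

Their minimum BER is $(1-q)^t/2\ge\frac12-100tb^2$. By (6), the $k$ noisy features have minimum BER at most $\frac12-\sqrt k\,b/12$. The difference is at least $\sqrt k\,b/12-100tb^2=k/(57600\,t)$. ■

Infomax thus needs $\Omega(k/\varepsilon)$ features where Scheme 5 needs $O(k\log(1/\varepsilon))$, even if $h$ is chosen with knowledge of $k$ and $\varepsilon$. This happens already for BER, a criterion whose Fano-type bounds are monotone. For Shannon's entropy, $h(\eta)\ge1-4(\eta-\frac12)^2$, so the proof gives $\pi=\frac12$ and applies to the ordinary error rate.

## 8. Conclusion and Future Work

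We have studied the price of selecting features before the criterion is known. To summarize:

> *For conditionally independent features, a factor of order $\log(1/\varepsilon)$ in the number of features is necessary and sufficient for one filter to match every subset and every decision tree, under all priors and class-dependent costs. Among general cost matrices, a logarithmic factor suffices exactly for those of width at most two. Minimizing a single conditional entropy cannot achieve it.*

Where Zhao et al. (2013) sought a proper information measure for each criterion, a short family of measures used in rotation serves all of their criteria at once.

Several questions remain. The constants in Theorem 11 are large and grow quickly with $m$, so the result identifies the optimal rate and not yet a practical budget. For width at least three we have shown that the filter size is polynomial in $1/\varepsilon$, but have not found the exponent. Finally, Example 1 rules out arbitrary dependence between features, and it would be useful to know which limited forms of dependence preserve the logarithmic bound.

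## Appendix A. Proof of Lemma 8

We use the theorem of Hoffman (1952). For every real matrix $\mathsf A$ there is a constant $H$ with the following property: whenever the system $\mathsf Av\le\mathsf b$ has a solution, every point $v$ lies within distance $H\|(\mathsf Av-\mathsf b)^+\|_\infty$ of a solution, in the maximum norm. The constant does not depend on $\mathsf b$.

Fix $e=(a,b)$ with $p(e)=(y,y')$, and use the coordinates $v=\log w$. Each function $u_{e'}$ is then a difference of two coordinates plus a constant. Below, $e'$ ranges over the pairs other than $e$ that start at $a$. By Lemma 7, $\Phi_g$ is supported on

$$\Omega=\{v:\ 0\le u_e(v)\le\sigma,\ \ u_{e'}(v)\ge0\text{ for all }e'\}.$$

Since $a$ and $b$ are neighbours, some point has $u_e=0$ and all $u_{e'}>0$. So for $\sigma$ below some $\sigma_0$ the system

$$u_e=0,\qquad u_{e'}\ge4\sigma\ \text{ for all }e' \tag{18}$$

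has a solution. A point of $\Omega$ violates (18) by at most $4\sigma$. It thus lies within $4H\sigma$ of a solution, with $H$ independent of $\sigma$.

Describe $v$ by $u=u_e(v)$ together with its $m-1$ coordinates other than $v_{y'}$. This change of variables preserves volume. Tile $\mathbb R^{m-1}$ by a grid of cubes $Q$ of side $\sigma$, and consider the boxes $[0,\sigma]\times Q$. Call a box *touching* if it meets $\Omega$, and *inner* if it is contained in $\Omega$.

A box containing a solution of (18) is inner. Indeed, within a box $v_{y'}$ varies by at most $2\sigma$ and every other coordinate by at most $\sigma$, so each $u_{e'}$ varies by at most $3\sigma$. We can therefore assign to every touching box an inner box at distance at most $4H\sigma$. Each inner box is assigned at most $(8H+3)^{m-1}$ times. Any point of a touching box is within $(4H+3)\sigma$ of any point of its assigned box.

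For a fixed strictly positive $w$,

$$(M\Phi_g)(w)=\int_\Omega g(u_e(v))\,\zeta(v)\,dv,\qquad\zeta(v)=\exp(v_y)\prod_{x=1}^m\frac1{2\sigma}\exp\Big(-\frac{|v_x-\log w_x|}\sigma\Big).$$

The function $\log\zeta$ is Lipschitz in the maximum norm with constant $(m+1)/\sigma$. So the supremum of $\zeta$ on a touching box is at most $\exp((m+1)(4H+3))$ times its infimum on the assigned box. With $K_0=(8H+3)^{m-1}\exp((m+1)(4H+3))$ we obtain

$$(M\Phi_g)(w)\le\sigma^{m-1}\Big(\int_0^\sigma g\Big)\sum_{\text{touching}}\sup\zeta\le K_0\,\sigma^{m-1}\Big(\int_0^\sigma\hat g\Big)\sum_{\text{inner}}\inf\zeta\le K_0\,(M\Phi_{\hat g})(w).$$

Taking the largest $K_0$ and the smallest $\sigma_0$ over the finitely many $e\in\mathcal E$ completes the proof. ■
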